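# Ranking with Multiple Oracles That Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active ranking of $N$ items from noisy comparisons made by $M$ oracles. Known algorithms that profit from the few oracles that are accurate on a given pair assume that all oracles share one ranking. We remove this assumption. Each oracle may have its own ranking, and the output must respect every pair on which no oracle dissents. For a class of strongly stochastically transitive (SST) oracles that includes Bradley–Terry and Thurstone models of bounded range, $\widetilde O(\sum_i H_i)$ queries suffice, where $H_i$ is the same hardness factor as for oracles that agree. The algorithm also protects contested pairs: it reverses each pair with probability $O(\log^2N)$ times the dissenters' share of the squared gaps. No higher power of the gaps admits such a guarantee. For arbitrary SST oracles, $\widetilde O(N\max_iH_i)$ queries suffice and $\widetilde O(\sum_iH_i)$ do not. Under weak stochastic transitivity (WST), no bound in terms of the hardness factors exists.

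## 1. Introduction

A leaderboard of language models combines comparisons from many tasks and annotators. Only a few of these oracles may be able to tell two given models apart, and which ones can do so changes from pair to pair. Jin et al. (2025), building on Saad et al. (2023), exploit this. If oracle $u$ has gap $\Delta^u_{i,j}$ on a pair, they order the pair at a cost of about $H_{i,j}=M/\sum_u(\Delta^u_{i,j})^2$. Averaging over the oracles can cost $M$ times more.

Both papers require *consistency*: no two oracles may disagree on any pair. Jin et al. list this as a limitation, and they argue that the savings are lost if the consensus is instead defined by averaging or by majority. Yet criteria such as honesty and helpfulness do order some models differently.

Without consistency, a ranking should at least place $i$ above $j$ whenever some oracles prefer $i$ and none prefers $j$. It should also rarely reverse a pair on which the dissent is slight. For consistent oracles, the first requirement is exact ranking.

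Sorting with a pairwise test does not meet these requirements. Arrange $M$ items in a cycle. Let oracle $u$ strongly prefer item $u+1$ to item $u$, and let all other oracles prefer $u$ by a margin about $M$ times smaller. Each of these pairs has hardness $\Theta(M)$ and looks unanimous at that budget. One of them must be reversed, and confirming that it has dissenters takes order $M^2$ queries. Tversky (1969) described how unnoticed small differences create such cycles. The question is whether an algorithm can make these expensive checks rare enough on every instance.

Our contributions are as follows.

1. For *regular* SST oracles with arbitrary rankings, `Quota-Rank` respects all unanimous pairs using $\widetilde O(\sum_iH_i)$ queries. Up to logarithms, dropping consistency costs nothing.
2. The same algorithm reverses each pair with probability at most $O(\log^2N)$ times the dissenters' share of the squared gaps. This is optimal up to the logarithmic factor, even with unlimited queries.
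3. For general SST oracles, `Panel-Rank` uses $\widetilde O(N\max_iH_i)$ queries. This is tight even on instances where $\sum_iH_i$ is polynomially smaller. Under WST, three items of constant hardness can require arbitrarily many queries.

## 2. Related work

**Heterogeneous and multi-task ranking.** The closest works are Saad et al. (2023), with numerical feedback, and Jin et al. (2025), with comparisons. They and Wu et al. (2022) assume a common ranking. Aiyer and Shao (2026) allow disagreement and rank by average utility, at a cost governed by the gap between the averages. For one oracle, see Ren et al. (2019) under SST and Lou et al. (2022) under WST.

Table 1: Sample complexity with and without consistency. In the last row, $\sigma$ is the common ranking.

| Oracles | Consistent (Jin et al., 2025) | Arbitrary disagreement (this work) |
|---|---|---|
| Regular SST | $\widetilde O(\sum_iH_i)$ | $\widetilde O(\sum_iH_i)$ |
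| SST | $\widetilde O(\sum_iH_i)$ | $\widetilde O(N\max_iH_i)$; $\widetilde O(\sum_iH_i)$ is impossible |
| WST | $\widetilde O(N\sum_iH_{\sigma^{-1}(i),\sigma^{-1}(i-1)})$ | unbounded at constant hardness |

**Multi-objective bandits.** Pareto set identification seeks the undominated arms, or some of them (Auer et al., 2016; Kone et al., 2023). We order all items, and we never need to decide whether one dominates another. Such a decision can hinge on an exact tie, and ties are typical when most oracles are uninformative.

**Pivoting and random partitions.** Ailon et al. (2008) use pivoting for rank aggregation, with a guarantee on total disagreement instead of on each pair. Our exponentially distributed threshold comes from low-diameter partitions (Bartal, 1996). Cutting off the smaller side comes from their directed versions (Seymour, 1995; Bernstein et al., 2022). We also use multilevel Monte Carlo (Giles, 2008) and randomized incremental construction (Clarkson and Shor, 1989).

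## 3. Preliminaries

There are $N\ge2$ items and $M$ oracles. When asked about $(i,j)$, oracle $u$ answers $i$ with probability $p^u_{i,j}=1-p^u_{j,i}$, independently of all other queries. Comparing an item with itself means tossing a fair coin. The signed gap is $\Delta^u_{i,j}=p^u_{i,j}-1/2$, and $i\succeq_uj$ means $\Delta^u_{i,j}\ge0$. The hardness factors are

$$H_{i,j}=\frac{M}{\sum_u(\Delta^u_{i,j})^2},\qquad H_i=\max_{j\ne i}H_{i,j},\qquad H_{\max}=\max_iH_i .$$

We assume they are finite. Each assumption below concerns one oracle at a time.

**Assumption 3.1 (WST).** Each relation $\succeq_u$ is transitive.

**Assumption 3.2 (SST).** If $i\succeq_uj\succeq_uk$, then $p^u_{i,k}\ge\max(p^u_{i,j},p^u_{j,k})$.

SST implies

$$i\succeq_uj\ \Longrightarrow\ p^u_{i,k}\ge p^u_{j,k}\quad\text{for all }k.\tag{1}$$

Indeed, SST gives this directly if $j\succeq_uk$ or $k\succeq_ui$, and otherwise $p^u_{i,k}>1/2>p^u_{j,k}$.

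**Assumption 3.3 ($\kappa$-regular SST).** If $i\succeq_uj$, then $\kappa^{-1}\Delta^u_{i,j}\le p^u_{i,k}-p^u_{j,k}\le\kappa\Delta^u_{i,j}$ for all $k$.

This holds when $p^u_{i,j}=\Phi_u(v^u_i-v^u_j)$ and the slope of each link $\Phi_u$ varies by at most a factor $\kappa$ over the range of the utility differences. The links and $\kappa$ need not be known.

**Dissent.** We measure the opposition to placing $i$ above $j$ by weight and by head count:

$$D_{i,j}=\frac{\sum_{u:\,\Delta^u_{i,j}<0}(\Delta^u_{i,j})^2}{\sum_u(\Delta^u_{i,j})^2},\qquad \alpha_{i,j}=\frac{|\{u:\Delta^u_{i,j}<0\}|}{M}.$$

**Definition 3.4.** Item $i$ *dominates* $j\neq i$ if $\alpha_{i,j}=0$. A ranking is *valid* if every item is above all the items it dominates. An algorithm is *$\delta$-correct* if it stops almost surely and returns a valid ranking with probability at least $1-\delta$.

For consistent oracles, the true ranking is the only valid one.

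**Additional notations.** We write $x_+=\max(x,0)$ and take $\delta<1/2$. The letter $C$ denotes sufficiently large absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $H_{\max}$ and $1/\delta$.

## 4. Main algorithms

### 4.1. Proposed algorithm under regular SST condition

Both algorithms work through a *score model*. A query $(i,u)$ has a known price $w_u$. It returns a known offset $o^u_i$ plus an independent sample from an unknown distribution on $[0,1]$ that depends on $(i,u)$. Let $\theta^u_i$ be the mean answer, $\bar w$ the average price over the oracles, and $G=2+\max|o^u_i|$. Define

$$a_{i,j}^2=\frac1M\sum_u(\theta^u_i-\theta^u_j)_+^2,\qquad R_{i,j}^2=a_{i,j}^2+a_{j,i}^2,\qquad s_{i,j}=\frac{a_{i,j}^2}{R_{i,j}^2},$$

and assume $\rho_i:=\min(1,\min_{j\ne i}R_{i,j})>0$.

For regular oracles, we answer query $(i,u)$ by asking $u$ to compare $i$ with item 1. Then $\theta^u_i=p^u_{i,1}$, with zero offsets and unit prices.

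The algorithm samples items separately and reuses their samples across pairs.

**Lemma 4.1.** Let $\eta,\zeta\in(0,1/2]$. One can draw a list of oracles, with repetitions and of total price at most $C\bar w\eta^{-2}\log^3(2/\eta)\log(N/\zeta)$, with the following property. Call the answers of the list on item $i$ the *sketch* of $i$. With probability at least $1-\zeta$, for all $i\ne j$, the sketches of $i$ and $j$ yield an estimate $\hat a_{i,j}\ge0$ with $|\hat a_{i,j}-a_{i,j}|\le\eta$.

The proof is in Appendix A.1. Level $k\ge1$ uses $\eta_k=2^{-k}$ and $\zeta_k=\delta/(4k^2)$, and gives estimates $\hat a^k_{i,j}$ and $\hat R^k_{i,j}=((\hat a^k_{i,j})^2+(\hat a^k_{j,i})^2)^{1/2}$. Each sketch is bought when first needed and then stored.

The algorithm resembles quicksort. An item $x$ moves above the pivot $c$ if its share $s_{x,c}$ exceeds a random supermajority quota $q$. Put $\beta=100\ln N$.

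**Algorithm 1** `Quota-Rank`$(\delta)$

1. For each pair, find the first level $k=k_{i,j}$ with $\hat R^k_{i,j}\ge100\eta_k$. Set $\tilde R_{i,j}=\hat R^k_{i,j}$. Say that $i$ *leads* $j$ if $\hat a^k_{i,j}>\hat a^k_{j,i}$.
2. Set $t_i=\min(1,\min_{j\neq i}\tilde R_{i,j}^2)/\beta$, $\Gamma=\ln(NG/(\delta\min_it_i))$ and $B=C\bar w\Gamma^6\sum_it_i^{-1}$.
3. Run `Split`$([N])$. Abort the run as soon as the distinct sketches it needs, stored or new, have total price above $2B$.
4. Repeat step 3 with fresh quotas, for at most $\lceil\log_2(2/\delta)\rceil$ runs in all. Return the first completed ranking, or any ranking if there is none.

**Algorithm 2** `Split`$(S)$

1. If $|S|\le1$, return $S$.
2. Choose a pivot $c\in S$ that is led by at most $|S|/2$ items of $S$. One exists by averaging.
3. Draw $q\in[2/3,3/4]$ with density proportional to $e^{\beta q}$.
4. Let $U$ be the set of $x\in S\setminus\{c\}$ for which `Vote`$(x,c,q)$ returns *up*.
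5. Return `Split`$(U)$, then $c$, then `Split`$(S\setminus(U\cup\{c\}))$.

**Algorithm 3** `Vote`$(x,c,q)$

1. If $x$ does not lead $c$, return *down*.
2. For $k=k_{x,c},k_{x,c}+1,\dots$, compute $\hat F_k=(1-q)(\hat a^k_{x,c})^2-q(\hat a^k_{c,x})^2$ and $\epsilon_k=3\eta_k\tilde R_{x,c}$. Stop when $|\hat F_k|>\epsilon_k$ or $\epsilon_k\le t_x$.
3. Return *up* if $\hat F_k>0$, and *down* otherwise.

### 4.2. Proposed algorithm under SST condition

Under SST alone, two items with a large gap may perform identically against any fixed third item. `Panel-Rank` therefore builds its own scores. It runs in phases $J=1,2,\dots$, with $h=4^J$ and $\zeta=\delta/(20J^2)$. It uses the following result.

**Fact 4.2** (Bartal, 1996; Calinescu et al., 2005). There is a constant $C_0\ge1$ such that every pseudometric $d$ on at most $N$ points has an efficiently samplable random partition into sets of diameter at most $1/2$ that separates any $x,z$ with probability at most $C_0\,d(x,z)\ln N$.

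Set $r=\lceil\log_{3/2}(4N^2)\rceil$, $\gamma=1/(16C_0r\ln N)$ and $\Lambda=\lceil\log_{4/3}(N^3/\zeta)\rceil$.

**Step 1: draw a panel.** For each $\tau\in\{2^{-1},\dots,2^{-J-1}\}$, draw $\lceil6(J+1)h\tau^2\ln(N^2/\zeta)\rceil$ oracles uniformly with replacement. Each draw gives a *member* $e=(u,\tau)$. Let $m$ be the number of members, and set $\xi=\zeta/(CmN^4)$. Let $y_e(x,c)$ be $\Delta^u_{x,c}/\tau$ clipped to $[-1,1]$.

**Step 2: tell all pairs apart.** Run $\lceil\log_2(N^2/\zeta)\rceil$ independent trials. A trial starts with the single block $[N]$ and has $r$ rounds. In a round, process each block of two or more items as follows.

- Choose a uniformly random pivot $c$ in the block.
- For every $x$ in the block and every $e$, compute an empirical estimate $\hat y_e(x,c)\in[-1,1]$. Use enough samples that, with probability $1-\zeta$, all estimates of this step have error at most $\gamma$.
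- Partition the block by Fact 4.2, with $d(x,z)=\max_e|\hat y_e(x,c)-\hat y_e(z,c)|$.

A pair is *witnessed* if at some point it lies in one block and has $d(x,z)\ge4\gamma$. If some pair is never witnessed, go to the next phase.

Otherwise, create one *test* $K$ for each pair. Name its items $x_K,z_K$ so that $\hat y_e(x_K,c)-\hat y_e(z_K,c)\ge4\gamma$ for a witnessing pivot $c$ and member $e=(u,\tau)$. Let $y_K$ be the midpoint of these two estimates, and assign $K$ to $e$. To run $K$ on an item $v$, ask $u$ to compare $v$ with $c$ a total of $\lceil\ln(1/\xi)/(\gamma\tau)^2\rceil$ times. Output 1 if the winning frequency of $v$ exceeds $1/2+\tau y_K$, and 0 otherwise. Let $g_K(v)$ be the mean output.

**Step 3: thin out the tests.** Treat each member separately. Initially all its tests are *live* and all pairs $(v,K)$ are *open*. While a live test remains:

- Remove a uniformly random $K$ from the live set and *keep* it.
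- For each $v$, let $\hat g(v)$ be the label of $(v,K)$ if it has one. If $(v,K)$ is open, let $\hat g(v)$ be the average of $\lceil C\log(N/\zeta)\rceil$ runs of $K$ on $v$.
- Discard each live $K'$ with $\hat g(x_{K'})-\hat g(z_{K'})\ge1/5$.
- For each remaining live $K'$, label an open pair $(v,K')$ with 1 if $\hat g(v)>\hat g(x_{K'})+1/10$, or else with 0 if $\hat g(v)<\hat g(z_{K'})-1/10$. Labelled pairs are no longer open.

If some item is open for more than $\Lambda$ kept tests of one member, return any ranking.

**Step 4: rank.** Return the output of `Quota-Rank`$(\zeta)$, with the $m$ members as oracles. To answer $(v,e)$, take for each kept test $K$ of $e$ the label of $(v,K)$, or a fresh run if the pair is open. Return the sum divided by $\Lambda$. The labelled terms form the offset, and the price $w_e$ is $\Lambda$ times the length of one run.

## 5. Main theoretical results

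### 5.1. Upper bound of sample complexity under regular SST condition

**Theorem 5.1.** In the score model, there is an event $\mathcal E$ of probability at least $1-\delta$ on which `Quota-Rank` pays $\widetilde O(\bar w\sum_i\rho_i^{-2})$, and for all $i\ne j$,

$$\mathbb P(\mathcal E,\ j\text{ is ranked above }i)\le C\log^2N\cdot s_{j,i}.$$

Here $\widetilde O$ hides factors polylogarithmic in $N$, $G$, $1/\delta$ and $1/\min_i\rho_i$.

The proof is in Appendix B.1. With zero offsets, this covers the model of Saad et al. (2023) with bounded feedback and without their monotonicity assumption.

**Theorem 5.2.** For $\kappa$-regular oracles with arbitrary rankings, there is an event $\mathcal E$ of probability at least $1-\delta$ on which `Quota-Rank` returns a valid ranking after $\widetilde O(\kappa^2\sum_iH_i)$ queries. Moreover, for all $i\ne j$,

$$\mathbb P(\mathcal E,\ j\text{ is ranked above }i)\le C\kappa^4\log^2N\cdot D_{i,j}.$$

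*Proof.* The difference $\theta^u_i-\theta^u_j$ has the sign of $\Delta^u_{i,j}$ and is within a factor $\kappa$ of it. Hence $\rho_i^{-2}\le\kappa^2H_i$ and $s_{j,i}\le\kappa^4D_{i,j}$. Apply Theorem 5.1. Validity is the case $D_{i,j}=0$. □

### 5.2. Upper bound of sample complexity under SST condition

**Theorem 5.3.** For SST oracles with arbitrary rankings, there is an event $\mathcal E$ of probability at least $1-\delta$ on which `Panel-Rank` returns a valid ranking after $\widetilde O(NH_{\max})$ queries. Moreover, for all $i\ne j$,

$$\mathbb P(\mathcal E,\ j\text{ is ranked above }i)\le\widetilde O(H_{\max})\cdot\alpha_{i,j}.$$

The proof is in Appendix B.2. The bounds in Theorems 5.2 and 5.3 have no separate dependence on $M$.

### 5.3. Lower bounds

In the worst case, order $\sum_iH_i$ queries are already necessary for consistent oracles (Ren et al., 2019; Saad et al., 2023). The next two theorems show what disagreement adds. All proofs for this subsection are in Appendix B.3.

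**Theorem 5.4.** For infinitely many $N$, there is a finite family of SST instances with $M=O(\log N)$, $\sum_iH_i=O(N\log N)$ and $NH_{\max}=O(N^{4/3}\log N)$ with the following property. For $\delta\le1/(16N)$, every algorithm that is $\delta$-correct on the family makes $\Omega(N^{4/3})$ expected queries on one of its instances.

**Theorem 5.5.** For every $\mu\in(0,1/4]$, there are three WST instances with $N=M=3$ and $H_{\max}\le48$ such that every algorithm that is $1/4$-correct on all three makes $\Omega(\mu^{-2})$ expected queries on one of them.

Both theorems also exclude bounds that hold with probability $1-\delta$, since an algorithm can be stopped when it exceeds its bound.

The reversal probabilities are also optimal up to logarithms, even if all gaps are known.

**Proposition 5.6.** Let $N\ge3$.

1. There is a 1-regular instance on which every random ranking reverses, with probability at least $1/N$, some pair with $D_{i,j}=1/N$. If the squares in $D_{i,j}$ are replaced by absolute values to a power $p>2$, that pair has dissent at most $(N-1)^{1-p}$. So Theorem 5.2 fails for every fixed $p>2$.
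2. For every $M\ge N$, there is an SST instance on which every random ranking reverses some pair with probability at least $H_{\max}\alpha_{i,j}/16=1/N$.

## 6. Conclusion and future work

The role of consistency depends on the form of transitivity. It is unnecessary for regular SST oracles. For general SST oracles, dropping it replaces the average of the $H_i$ by their maximum. Under WST it cannot be dropped. Whether the factor $\log^2N$ in Theorem 5.2 can be made constant remains open.

**Limitations.** The optimality statements are worst-case over classes of instances and ignore logarithmic factors. The constants are not tuned, and we report no experiments.

## A. Proof of technical lemmas

### A.1. Proof of Lemma 4.1

Let $T=2^L$, with $L$ chosen below. For each $\ell=1,\dots,L$, draw $T2^{-\ell}$ independent uniform oracles and list each of them $2^\ell$ times.

Fix $i,j$ and an oracle $u$, and put $d=\theta^u_i-\theta^u_j$. For $\ell\ge1$, let $d_\ell$ be the difference of the empirical means of $2^\ell$ answers on each item, and let $\lambda_\ell=(2L/2^\ell)^{1/2}$. Let $d_0=o^u_i-o^u_j$ and $\lambda_0=1$. Set $V^u_\ell=(d_\ell-\lambda_\ell)_+^2$.

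By Hoeffding's inequality, $|d_\ell-d|\le\lambda_\ell$ except with probability $2e^{-2L}\le2T^{-2}$. For $\ell=0$ this always holds. When it holds, $(d-2\lambda_\ell)_+^2\le V^u_\ell\le d_+^2$, so $|V^u_\ell-d_+^2|\le4\lambda_\ell d_+$. When it fails, $\lambda_\ell<|d_\ell-d|\le2$, so $|V^u_\ell-d_+^2|\le8d_++16$. Therefore

$$\mathbb E(V^u_\ell-d_+^2)^2\le C(L2^{-\ell}d_+^2+T^{-2}),\qquad0\le\ell\le L.\tag{2}$$

Let $Z$ be $M^{-1}\sum_uV^u_0$ plus, for each $\ell\geq1$, the average of $V^u_\ell-V^u_{\ell-1}$ over the $T2^{-\ell}$ oracles drawn for $\ell$. Here $V^u_{\ell-1}$ uses the first half of the answers, or the offsets if $\ell=1$. All sampled terms are independent, and the expectation telescopes to $M^{-1}\sum_u\mathbb EV^u_L$.

Write $a=a_{i,j}$. Bounding the squared bias and the variances by (2) gives

$$\mathbb E(Z-a^2)^2\le C\sum_{\ell=1}^L\frac{2^\ell}{T}\big(L2^{-\ell}a^2+T^{-2}\big)\le C\Big(\frac{L^2a^2}{T}+T^{-2}\Big).$$

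Take the least $L\geq1$ with $2^L\ge C'L^2/\eta^2$, for a large constant $C'$. By Markov's inequality, $|Z-a^2|\le\eta\max(a,\eta)$ with probability at least $7/8$. This implies $|\sqrt{Z_+}-a|\le\eta$.

Let $\hat a_{i,j}$ be the median of $O(\log(N/\zeta))$ independent copies of $\sqrt{Z_+}$. Then all pairs are accurate with probability $1-\zeta/2$. Each copy has expected price $\bar wTL=O(\bar w\eta^{-2}\log^3(2/\eta))$ per item. Redraw the list until its price is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles the failure probability. □

### A.2. Witnessing all pairs

**Lemma A.1.** If $h\ge H_{\max}$, then Step 2 witnesses every pair with probability at least $1-3\zeta$.

*Proof.* Fix a pair. Its mean squared gap is at least $1/h$, and absolute gaps below $2^{-J-1}$ contribute at most $1/(4h)$. Group the other absolute gaps into the intervals $[\tau,2\tau)$. For some $\tau$, a fraction at least $3/(16(J+1)h\tau^2)$ of the oracles have absolute gap at least $\tau$. The panel misses these with probability at most $\zeta/N^2$. So, with probability $1-\zeta$, every pair $x,z$ has a member with $|y_e(x,z)|=1$. Fix such a panel.

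Say that $c$ *distinguishes* $x,z$ if $|y_e(x,c)-y_e(z,c)|\ge2/3$ for some $e$. If the estimates are accurate, pivot $c$ then splits the pair, because $1/2+2\gamma<2/3$. Each item of a pair distinguishes that pair. For distinct $x,z,c$, antisymmetry gives

$$2y_e(x,z)=[y_e(x,z)-y_e(c,z)]+[y_e(c,x)-y_e(z,x)]+[y_e(x,c)-y_e(z,c)].$$

Choose $e$ with $|y_e(x,z)|=1$. One bracket has absolute value at least $2/3$, so in every triple some item distinguishes the other two. A uniform pivot therefore distinguishes at least a third of the pairs of its block in expectation.

Count the pairs that share a block, and set the count to zero once an estimate is inaccurate. Its expectation shrinks by a factor $2/3$ per round, so it is at most $1/4$ after $r$ rounds. By Fact 4.2, a given pair is split without being witnessed with probability at most $r\cdot4\gamma C_0\ln N=1/4$.

Thus a trial has accurate estimates and fails to witness the pair with probability at most $1/2$. All trials do so with probability at most $\zeta/N^2$. Take a union bound over the pairs, and add $\zeta$ for inaccurate estimates. □

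### A.3. Thinning the tests

Suppose that the estimates in Step 2 are accurate. Let $K$ be a test of the member $(u,\tau)$, with pivot $c$. Then $y_e(x_K,c)\ge y_K+\gamma>-1$ and $y_e(z_K,c)\le y_K-\gamma<1$, so the same bounds hold without clipping. By Hoeffding's inequality and (1),

$$g_K(x_K)\ge1-\xi,\qquad g_K(z_K)\le\xi,\qquad v\succeq_uv'\Rightarrow g_K(v)\ge g_K(v').\tag{3}$$

**Lemma A.2.** Given (3), Step 3 has the following properties with probability at least $1-2\zeta$.

(a) Every label of a pair $(v,K)$ is within $\xi$ of $g_K(v)$.

(b) For each test $K'$, some kept test $K$ of the same member has $g_K(x_{K'})-g_K(z_{K'})\ge1/10$.

(c) Each item is open for at most $\Lambda$ kept tests of each member.

*Proof.* With probability $1-\zeta$, each of the at most $N^3$ empirical averages has error at most $1/20$. As long as this holds, we prove (a) by induction. Since $\xi\le1/20$, the induction hypothesis gives $|\hat g-g_K|\le1/20$ on all items when $K$ is kept.

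If $(v,K')$ is then labelled 1, we have $g_K(v)>g_K(x_{K'})$. By (3), $v\succeq_ux_{K'}$ and so $g_{K'}(v)\ge1-\xi$. The label 0 is symmetric, which proves (a). Property (b) follows from the discarding rule, or from (3) if $K'$ itself is kept.

For (c), fix a member and an item $v$. Let $n$ be the number of live tests for which $v$ is open. This number never increases. Call such a test $K$ *high* if $g_K(v)\ge1/2$, and *low* otherwise.

Suppose a high test $K$ is kept, and let $K'$ be live with $z_K\succeq_uz_{K'}$. Then $\hat g(z_{K'})\le1/10$. Unless $K'$ is discarded, $\hat g(x_{K'})<3/10$, while $\hat g(v)\ge9/20$, so $(v,K')$ is labelled. In either case $K'$ no longer counts toward $n$. Symmetrically, keeping a low test $K$ removes from the count every $K'$ with $x_{K'}\succeq_ux_K$.

So, of any two tests of the same type, one would remove the other, and each removes itself. Let there be $n_1$ high and $n_2$ low tests. Given that the kept test is among these $n$, it is uniform among them, and the expected decrease of $n$ is at least $(n_1^2+n_2^2)/(2n)\ge n/4$.

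Set $n=0$ once an average is inaccurate. If $k$ counts the kept tests for which $v$ is open, then $n(4/3)^k$ is a supermartingale. With accurate averages, $k$ can exceed $\Lambda$ only if $n\ge1$ when $k=\Lambda$. This has probability at most $(3/4)^\Lambda$ times the initial value of $n$. Summing over items and members gives at most $N^3(3/4)^\Lambda\le\zeta$. □

## B. Proofs of theorems

### B.1. Proof of Theorem 5.1

Generate all sketches in advance, independently of the quotas. With probability at least $1-\delta/2$, they are accurate at every level. Fix such sketches. Until the last paragraph, we study one run of `Split`$([N])$ without aborting, and all probabilities are over the quotas.

Since $|\hat R^k_{i,j}-R_{i,j}|\le\sqrt2\eta_k$, the definition of $k_{i,j}$ gives

$$\frac{\min(1,R_{i,j})}{203}\le\eta_{k_{i,j}}\le\frac{R_{i,j}}{98},\qquad0.98\le\frac{\tilde R_{i,j}}{R_{i,j}}\le1.02,\qquad0.96\le\frac{\beta t_i}{\rho_i^2}\le1.05.\tag{4}$$

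**Votes are nearly exact.** In a call with pivot $c$ and quota $q$, define $F(c)=0$, $R_{c,c}=0$ and

$$F(x)=(1-q)a_{x,c}^2-qa_{c,x}^2=R_{x,c}^2(s_{x,c}-q).$$

For $k\ge k_{x,c}$, we have $|\hat F_k-F(x)|\le\eta_k(2R_{x,c}+\eta_k)\le\epsilon_k$. If $x$ does not lead $c$, then $a_{x,c}-a_{c,x}\le R_{x,c}/49$ by (4), so $s_{x,c}<2/3$ and $F(x)<0$. In all cases,

$$x\text{ goes up}\Rightarrow F(x)\ge-t_x,\qquad x\text{ goes down}\Rightarrow F(x)\le t_x.\tag{5}$$

**An item is rarely close to the quota.** For $x\in S\setminus\{c\}$, let $\pi_x$ be the probability that $x$ goes up in the current call, given the past. We claim that for $0\le\omega\le1/\beta$,

$$\mathbb P(|q-s_{x,c}|\le\omega\mid\text{past})\le41\beta\omega(\pi_x+1/N).\tag{6}$$

The density of $q$ is $\beta\nu e^{\beta(q-2/3)}$, where $\nu=1/(e^{\beta/12}-1)\le1/N$. Let $y=s_{x,c}-2/\beta$, and let $\bar y$ be the point of $[2/3,3/4]$ nearest to $y$. If $q\le y$, then $F(x)\ge2R_{x,c}^2/\beta>t_x$, so $x$ goes up. Hence

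$$\nu e^{\beta(\bar y-2/3)}=\mathbb P(q\le y)+\nu\le\pi_x+1/N.$$

Every possible $q$ within $\omega$ of $s_{x,c}$ is at most $\bar y+3/\beta$. The density there is at most $e^3\beta(\pi_x+1/N)$, which proves (6).

Each time $x$ goes up, the set containing it at least halves. There are at most $N$ calls with a pivot. Summing over the calls with $x\in S\setminus\{c\}$,

$$\mathbb E\sum_{\text{calls}}(\pi_x+1/N)\le\log_2N+1.\tag{7}$$

**Reversals.** Fix $i\ne j$ and write $a=a_{i,j}$, $b=a_{j,i}$. We may assume $72s_{j,i}\le1/\beta$, since otherwise the claimed bound exceeds 1. Then $b\le a$. Since $\beta\ge69$, (4) gives $t_i,t_j\le2.1a^2/\beta\le a^2/32$.

Consider a call containing both items, and let $R=\max(R_{i,c},R_{j,c})>0$. We have $F(x)=M^{-1}\sum_uf(\theta^u_x-\theta^u_c)$, where $f(y)=(1-q)y_+^2-q(-y)_+^2$. Since $|y|/2\le f'(y)\le3|y|/2$, for $y\ge y'$ we get

$$\tfrac18(y-y')^2\le f(y)-f(y')\le\tfrac34(y-y')(|y|+|y'|).$$

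Use the lower bound for the oracles that favor $i$. Use the upper bound and Cauchy–Schwarz for those that favor $j$. This gives

$$F(i)-F(j)\ge\tfrac18a^2-\tfrac32bR.\tag{8}$$

Suppose the call separates the pair and places $j$ above $i$. By (5), $F(i)\le a^2/32$ and $F(j)\ge-a^2/32$. This also holds if one of them is the pivot. Then (8) forces

$$bR\ge a^2/24.\tag{9}$$

So only a distant pivot can reverse a pair with little dissent.

Inequality (8) also gives $F(i)\ge-\frac32bR$ and $F(j)\le\frac32bR$. By (9), $a^2/32\le\frac34bR$, so $|F(i)|$ and $|F(j)|$ are both at most $\frac32bR$. Let $x\in\{i,j\}$ attain $R$. This item differs from $c$ and is determined before $q$ is drawn. By (9),

$$|q-s_{x,c}|=\frac{|F(x)|}{R^2}\le\frac{3b}{2R}\le\frac{36b^2}{a^2}\le72s_{j,i}.$$

Apply (6), and sum over the calls using (7) for $i$ and for $j$. The run reverses the pair with probability at most $C\log^2N\cdot s_{j,i}$.

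**Price.** Call a request for level $k$ on a pair $(x,c)$ *coarse* if $\eta_k\ge\min(1,R_{x,c})/(203\beta)$, and *fine* otherwise. By (4), all requests in step 1 of Algorithm 1 are coarse.

A fine request has $k>k_{x,c}$, and it is made only if `Vote`$(x,c,q)$ did not stop at level $k-1$. Then $|F(x)|\le2\epsilon_{k-1}$ and $\epsilon_{k-1}>t_x$, so

$$|q-s_{x,c}|\le\frac{13\eta_k}{R_{x,c}}\le\frac1\beta,\qquad\eta_k>\frac{t_x}{7R_{x,c}}.\tag{10}$$

Since $R_{x,c}\le2G$, every requested sketch has price at most $C\bar w\Gamma^4\eta_k^{-2}$.

Coarse requests involving an item $x$, as pivot or otherwise, have $\eta_k\ge\rho_x/(203\beta)$. Each sketch is counted once, so these sketches of $x$ cost at most $C\bar w\Gamma^4\beta/t_x$ in total.

Charge both sketches of a fine request to the non-pivot item $x$. By (6) and (10), the expected charge to $x$ in one call is at most

$$\sum_{k:\ \eta_k>t_x/(7R_{x,c})}\frac{C\bar w\Gamma^4}{\eta_k^2}\cdot\frac{\beta\eta_k}{R_{x,c}}\Big(\pi_x+\frac1N\Big)\le\frac{C\bar w\Gamma^4\beta}{t_x}\Big(\pi_x+\frac1N\Big).$$

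By (7), step 1 and one run together have expected price at most $B$. By (4), $B=\widetilde O(\bar w\sum_i\rho_i^{-2})$.

**Restarts.** Given the sketches, the runs are independent and identically distributed. By Markov's inequality, each is aborted with probability at most $1/2$. Let $\mathcal E$ be the event that the sketches are accurate and some run completes. Then $\mathbb P(\mathcal E)\ge1-\delta$, and on $\mathcal E$ the total price is $O(B\log(2/\delta))$. The $n$-th run takes place with probability at most $2^{1-n}$, so restarting at most doubles the reversal bound. □

### B.2. Proof of Theorem 5.3

In each phase, $m\le\sum_{e=(u,\tau)}\tau^{-2}=\widetilde O(h)$. In each round of Step 2, each item meets one pivot, at a cost of $\widetilde O(\tau^{-2})$ queries per member. So Step 2 makes $\widetilde O(Nh)$ queries.

Consider the phase that reaches Step 3. Suppose that its estimates in Step 2 are accurate and that the conclusions of Lemma A.2 hold. By (c), Step 3 makes $\widetilde O(Nh)$ queries. Also by (c), the random part of each answer in Step 4 lies in $[0,1]$. Step 4 is therefore an instance of the score model, with $\bar w=\widetilde O(h)/m$ and $G\le N^2+2$.

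Let $\bar\theta^e_v=\Lambda^{-1}\sum_Kg_K(v)$, summed over the kept tests of $e=(u,\tau)$. By (3), $\bar\theta^e$ is monotone in $\succeq_u$. By (a), the mean answer satisfies $|\theta^e_v-\bar\theta^e_v|\le N^2\xi/\Lambda$.

By (b) and the monotonicity of each $g_K$, any two items differ by at least $1/(10\Lambda)$ in some $\bar\theta^e$. They differ by at least $1/(20\Lambda)$ in the corresponding $\theta^e$. Hence $\rho_i^{-2}\le400m\Lambda^2$ for all $i$. By Theorem 5.1, Step 4 makes $\widetilde O(\bar wNm)=\widetilde O(Nh)$ queries, except with probability $\zeta$.

Suppose no oracle on the panel strictly prefers $j$ to $i$. Then $\bar\theta^e_i\ge\bar\theta^e_j$ for all $e$, so $a_{j,i}\le2N^2\xi/\Lambda$ and $s_{j,i}\le1600mN^4\xi^2$. By Theorem 5.1 and the choice of $\xi$, the probability that its good event holds and any such pair is reversed is at most $\zeta$.

Each phase has seven failure events, each of probability at most $\zeta$: three in Lemma A.1 (one of them being inaccurate estimates in Step 2), two in Lemma A.2, and two in Step 4. Their total over all phases is less than $\delta$. Let $\mathcal E$ be the event that none occurs.

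On $\mathcal E$, the algorithm ends by phase $\lceil\log_4H_{\max}\rceil$, after $\widetilde O(NH_{\max})$ queries. It ranks $j$ above $i$ only if some panel contains an oracle that strictly prefers $j$, so its output is valid. These phases draw $\widetilde O(H_{\max})$ uniform oracles in total, and each strictly prefers $j$ with probability $\alpha_{i,j}$. A union bound finishes the proof. □

### B.3. Proofs of the lower bounds

We use Lemma 1 of Kaufmann et al. (2016). For two instances with laws $\mathbb P,\mathbb P'$ and an event $A$ determined by the output,

$$\sum_Q\mathbb E[n_Q]\,\mathrm{kl}(p_Q,p'_Q)\ge\mathrm{kl}(\mathbb P(A),\mathbb P'(A)).\tag{11}$$

Here $n_Q$ counts the uses of query $Q$, and $\mathrm{kl}$ is the Bernoulli divergence. All comparison probabilities below lie in $[1/4,3/4]$, where $\mathrm{kl}(p,p')\le6(p-p')^2$.

We use two kinds of SST oracles. A *linear* oracle has $p_{x,y}=1/2+(v_x-v_y)/4$ with $v\in[0,1]^N$, and is 1-regular. A *constant-gap* oracle follows a linear order with the same absolute gap on all pairs.

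**Proof of Theorem 5.4.** Let $n\ge2$, $L=n^4$ and $d=\lceil\log_2(n^6+2)\rceil$. There are items $z_0,\dots,z_L$ and $n^6$ *easy* items, so $N=\Theta(n^6)$. The base instance has $M=d+1$ oracles.

- Oracles $1,\dots,d$ are linear. Each gives $z_k$ the value $1-k/L$. The easy items receive distinct nonconstant value vectors in $\{0,1\}^d$.
- Oracle 0 has constant gap $1/(4n)$. It ranks the easy items first, followed by $z_L,\dots,z_0$.

For each easy item $x$, the instance $I_x$ moves $x$ to the last place for oracle 0. For $1\le k\le L$, the instance $I_k$ gives $z_k$ the values of $z_{k-1}$ in oracles $1,\dots,d$. The family consists of these instances and the base instance.

In all of them, an easy item and any other item have absolute gap at least $1/8$ for some oracle, so $H_x\le64M$. Oracle 0 gives $H_{\max}\le16n^2M$. The stated bounds on the hardness follow.

All probabilities and expectations below refer to the base instance, unless stated otherwise.

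*Case 1: $z_L$ is ranked above $z_0$ with probability at least $1/2$.* Each easy $x$ dominates $z_L$, so it is above $z_0$ with probability at least $1/2-\delta$. In $I_x$, the item $z_0$ dominates $x$, so this probability is at most $\delta$. The two instances differ only on queries involving $x$, and only by $O(1/n)$. By (11), $x$ takes part in $\Omega(n^2)$ expected queries. Each query involves two items, so the total is $\Omega(n^8)$.

*Case 2: $z_0$ is ranked above $z_L$ with probability more than $1/2$.* Let $P_k$ be the probability that $z_{k-1}$ is above $z_k$. Then $\sum_kP_k\ge1/2$, and the terms with $P_k\ge1/(4L)$ sum to at least $1/4$. Fix such a $k$.

In $I_k$, the item $z_k$ dominates $z_{k-1}$, so the corresponding probability is $P'_k\le\delta\le P_k/4$. Hence

$$\mathrm{kl}(P_k,P'_k)\ge P_k\ln(P_k/P'_k)-P_k\ge(\ln4-1)P_k.$$

The two instances differ only on queries involving $z_k$, and only by $O(1/L)$. By (11), $z_k$ takes part in $\Omega(L^2P_k)$ expected queries. The total is $\Omega(L^2)=\Omega(n^8)$.

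In both cases the bound is $\Omega(N^{4/3})$. □

**Proof of Theorem 5.5.** Index items and oracles modulo 3. In instance $I_v$, oracle $u$ follows a linear order with $u$ above $u+1$ and $v$ above $v+1$. Such an order exists, since at most two arcs of the 3-cycle are prescribed. The absolute gap of oracle $u$ is $1/4$ on $\{u,u+1\}$ and $\mu$ on the other two pairs. Thus $H_{\max}\le48$, and $v$ dominates $v+1$ in $I_v$.

Every ranking reverses an arc of the cycle. So, for some $v$, the algorithm run on $I_1$ places $v+1$ above $v$ with probability at least $1/3$. On $I_v$ this probability is at most $1/4$. The two instances differ by at most $2\mu$ on every query, and (11) gives the bound. □

**Proof of Proposition 5.6.** Index items modulo $N$.

For part 1, take $N$ linear oracles with $v^u_i=((u-i)\bmod N)/N$. Oracle $i$ prefers $i+1$ to $i$ with gap $(N-1)/(4N)$. The other $N-1$ oracles dissent with gap $1/(4N)$. With exponent $p$, the dissent against placing $i+1$ above $i$ is $1/(1+(N-1)^{p-1})$, which equals $1/N$ for $p=2$. Every ranking reverses one of these $N$ pairs, so one of them is reversed with probability at least $1/N$.

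For part 2, let $N$ oracles of constant gap $1/4$ follow the $N$ cyclic shifts of $1,\dots,N$. Let the other $M-N$ oracles be indifferent on all pairs. Then $H_{\max}=16M/N$ and $\alpha_{i,i+1}=1/M$. Again, one of these $N$ pairs is reversed with probability at least $1/N$. □
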